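\documentclass[12pt,a4paper]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{parskip,amsmath,amssymb,mathtools,geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\Tr}{{\textnormal{\textsf{T}}}}
\newcommand{\Ex}{\textnormal{\textsf{E}}}
\newcommand{\Pb}{\textnormal{\textsf{P}}}
\newcommand{\var}{\textnormal{\textsf{var}}}
\newcommand{\dd}{\,{\sf d}}
\newcommand{\rsum}{\frac1{\sqrt n}\sum_{i=1}^n}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Rank-Based Endogeneity Corrections in Binary Outcome Models:
An Elementary Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
An elementary proof is given of the asymptotic normality of the rank-based control function estimator of \citet{mw}. It rests on the fact that the sum of any function of the normal scores does not depend on the data. One Taylor expansion of this sum replaces the quantile process and the Brownian bridge, and it delivers the influence function. The original statement needs three further conditions on the first stage. We state them and show by example that the conclusion can fail if any one is dropped.

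\medskip\noindent{\bf Keywords:} Control function, normal scores, influence function
\end{abstract}

\section{Introduction}

Since \citet{pg}, normal scores have been widely used to correct for endogeneity when no instrument is available. \citet{bmw} derive the limiting distribution of such a correction in the linear model. \citet{mw}, henceforth MW, treat binary outcomes by adding the normal scores of first-stage residuals to a likelihood of the type used by \citet{rv}. Their main result, Proposition 3, says that the resulting estimator is $\sqrt n$-consistent and asymptotically normal, with an explicit covariance matrix.

The hard part is the effect of replacing standard normal variables $\eta_i$ by their normal scores $\tilde\eta_{i,n}$. Following \citet{bmw}, MW order the sample, linearise $\Phi^{-1}$, and pass from the uniform quantile process to a Brownian bridge under an integral with the unbounded weight $1/\phi(\Phi^{-1}(u))$. They import a further bound from the proofs of \citet{zhao}. The limit must then be combined with two other Gaussian limits.

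We use a different argument. The scores are a permutation of the fixed numbers $\Phi^{-1}(j/(n+1))$, so $\sum_iM(\tilde\eta_{i,n})$ is a nonrandom Riemann sum for every function $M$. If $\Ex[M(\eta_i)]=0$ and $\mu=-M'$ is smooth with compact support, Taylor's theorem gives
\begin{equation}\label{eq:key}
O(1)=\sum_{i=1}^nM(\tilde\eta_{i,n})
=\sum_{i=1}^nM(\eta_i)-\sum_{i=1}^n\mu(\eta_i)(\tilde\eta_{i,n}-\eta_i)
+O\Big(\sum_{i=1}^n(\tilde\eta_{i,n}-\eta_i)^2\Big).
\end{equation}
The middle term on the right is the rank effect we need, and \eqref{eq:key} equates it with an {\sf IID} sum. One moment bound for order statistics controls the remainder and removes the restrictions on $\mu$. The theorem then follows from a single application of the ordinary central limit theorem. The proof uses no weak convergence of processes and no result from the papers above.

The statement in MW needs a correction. Their high-level assumptions allow the first stage to depend on the outcomes, to converge arbitrarily slowly, and to be correlated with the rank effect. Each of these can make the conclusion false, as Proposition \ref{p:counter} shows. We therefore add Assumption \ref{a:extra}, which rules them out. All our other hypotheses are those of MW or weaker. In particular, the link function and the first stage remain general, and the parameter space may be unbounded.

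Several ingredients are known. Linear representations of rank statistics under smoothness and growth conditions go back to \citet{cs} and \citet{rsz}. That the sum of squared normal scores is nonrandom is familiar from the normal scores rank correlation (see, e.g., \citealp{kw}). Extending a limit theorem from smooth functions by a continuity bound is the method of \citet{hajek}, and our conditioning step appears in \citet[Theorem 3.1]{hnw}. The distance between a normal sample and its scores is studied by \citet{dv}, and our moment bound is a fourth-moment analogue of the hazard rate bounds of \citet{bt}. Consistency is proved by the method of \citet{wald}. Our contribution is to base the proof on \eqref{eq:key} and to carry it out under the moment conditions of MW.

Section \ref{s:model} recalls the model and the estimator. Section \ref{s:theory} states the assumptions and results, and Section \ref{s:sum} concludes. Proofs are in the appendix. We write MW1, \dots, MW7 for Assumptions 1--7 of MW.

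\section{Model and Estimator}\label{s:model}

Let $Z$ be a $k\times1$ vector of exogenous regressors whose first entry is one, and let
\[
Y=1\{\alpha^\Tr Z+\beta D+\rho\,m(V)+E\ge0\},\qquad D=\pi(Z)+V .
\]
Here $V$ has cdf $G$, the function $m$ is strictly monotone with $m(V)\sim\Phi$, and $E$ is independent of $X\coloneqq(Z^\Tr,D)^\Tr$ with known symmetric cdf $F$. Put $U\coloneqq G(V)$ and $\eta\coloneqq\Phi^{-1}(U)$. Then $m(V)=\eta$, up to a sign that we absorb into $\rho$. Write $W(t)\coloneqq(X^\Tr,t)^\Tr$, $W\coloneqq W(\eta)$ and $\theta_0\coloneqq(\alpha^\Tr,\beta,\rho)^\Tr$.

Given a sample ${\cal S}_n=\{Y_i,X_i\}_{i=1}^n$ and an estimator $\pi_n$ of $\pi$, form the residuals $V_{i,n}\coloneqq D_i-\pi_n(Z_i)$. The infeasible and feasible normal scores are
\[
\tilde\eta_{i,n}\coloneqq\Phi^{-1}\Big(\frac{\#\{j:V_j\le V_i\}}{n+1}\Big),\qquad
\eta_{i,n}\coloneqq\Phi^{-1}\Big(\frac{\#\{j:V_{j,n}\le V_{i,n}\}}{n+1}\Big).
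\]
The log-likelihood contribution and its first two derivatives with respect to the index $W(t)^\Tr\theta$ are
\begin{gather}
\ell(\theta,t)\coloneqq Y\ln F+(1-Y)\ln(1-F),\nonumber\\
\psi(\theta,t)\coloneqq\frac{(Y-F)f}{F(1-F)},\qquad
\dot\psi(\theta,t)\coloneqq\frac{(Y-F)f'}{F(1-F)}-\psi^2(\theta,t),\label{eq:psi}
\end{gather}
where $F$, $f=F'$ and $f'$ are evaluated at the index. The score is $s(\theta,t)\coloneqq W(t)\psi(\theta,t)$. A subscript $i$ refers to observation $i$, and omitted arguments equal $(\theta_0,\eta)$. Set $S\coloneqq W\dot\psi$ and $\Omega_1\coloneqq\Ex[ss^\Tr]$.

We need only the following part of the model, MW1--MW3, and the condition that MW place on $\Omega_1$.

\begin{assumption}\label{a:model}
The sample is {\sf IID}. The error $V$ is independent of $Z$ and has mean zero, finite variance and a continuous cdf. Moreover, $\Pb(Y=1\mid X)=F(W^\Tr\theta_0)$, where $F$ is twice differentiable with $f>0$, and $\Omega_1$ is finite and positive definite.
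\end{assumption}

The estimator $\theta_n$ maximises ${\cal L}_n(\theta)\coloneqq n^{-1}\sum_i\ell_i(\theta,\eta_{i,n})$ over a set $\Theta\subseteq\mathbb R^{k+2}$ with $\theta_0$ in its interior. MW also describe $\theta_n$ by the first-order condition. Our proof of asymptotic normality applies to any consistent root of that condition as well.

\section{Asymptotic Theory}\label{s:theory}

\subsection{Consistency}

As in MW, the first stage enters through
\[
\xi_{i,n}\coloneqq\kappa(U_i)\big(\pi_n(Z_i)-\mathbb E_n[\pi_n(Z)]-\pi(Z_i)+\Ex[\pi(Z)]\big),
\]
where $\kappa$ is square integrable and $\mathbb E_n$ integrates over a copy of $Z$ independent of ${\cal S}_n$.

\begin{assumption}\label{a:ranks}
$\eta_{i,n}-\tilde\eta_{i,n}=-\xi_{i,n}+R_{i,n}$, where $\sum_iR_{i,n}^2=o_p(1)$.
\end{assumption}

This follows from MW4, which requires $\max_i|R_{i,n}|=o_p(n^{-1/2})$ and, in addition, $\sum_i\xi_{i,n}^2=o_p(n)$. The next condition is MW5 at the single point $\theta_0$.

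\begin{assumption}\label{a:psi}
$n^{-1}\sum_i\sup_{|t-\eta_i|\le b_n}\psi_i^2(\theta_0,t)=O_p(1)$ whenever $b_n\to0$.
\end{assumption}

\begin{proposition}\label{p:cons}
Let Assumptions \ref{a:model}--\ref{a:psi} hold and let $\max_i|\xi_{i,n}|=o_p(1)$. Then $\theta_n$ exists with probability tending to one, and $\theta_n\to_p\theta_0$.
\end{proposition}

The condition on $\max_i|\xi_{i,n}|$ is not stated by MW, but it is what allows MW5 to be applied at the feasible scores. It follows from Assumption \ref{a:extra}($ii$) below.

\subsection{Limiting distribution}

The following lemma is the general form of \eqref{eq:key}. It requires no smoothness of $\mu$.

\begin{lemma}\label{l:key}
Let $(T_i,V_i)$ be {\sf IID} copies of $(T,V)$, where $V$ has a continuous cdf and $\Ex[(1+|\eta|)^2\Vert T\Vert^2]<\infty$. Define
\[
\mu(t)\coloneqq\Ex[T\mid\eta=t],\qquad
M_\mu(x)\coloneqq\int\mu(t)\big(1\{x\le t\}-\Phi(t)\big)\dd t .
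\]
Then $M_\mu(\eta)$ has mean zero and finite variance, and
\[
\rsum T_i(\tilde\eta_{i,n}-\eta_i)=\rsum M_\mu(\eta_i)+o_p(1).
\]
\end{lemma}

Write $M$ for the function $M_\mu$ that belongs to $T=S$. Substituting $u=\Phi(t)$ gives
\[
M(\eta)=\int_0^1h(u)(1\{U\le u\}-u)\dd u,\qquad
h(u)\coloneqq\frac{\Ex[S\mid U=u]}{\phi(\Phi^{-1}(u))}.
\]
By Fubini's theorem, its variance is the matrix that MW obtain from the Brownian bridge:
\begin{equation}\label{eq:O2}
\var[M(\eta)]=\Omega_2\coloneqq\int_0^1\!\!\int_0^1h(u)h(v)^\Tr(\min(u,v)-uv)\dd u\dd v .
\end{equation}

The next two assumptions are MW6 and MW7, except that we do not need $\Ex[q(Z)q(Z)^\Tr]$ to be positive definite.

\begin{assumption}\label{a:lin}
For some $q$ with $\Ex\Vert q(Z)\Vert^2<\infty$,
\[
\rsum S_i\xi_{i,n}=\rsum V_iq(Z_i)+o_p(1).
\]
\end{assumption}

\begin{assumption}\label{a:smooth}
The score is twice differentiable in $(\theta,t)$. Let $\nabla^2s$ collect its second derivatives and put $K(\theta,b)\coloneqq\sup_{|t-\eta|\le b}\Vert\nabla^2s(\theta,t)\Vert$. Whenever $b_n\to0$,
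\[
\sup_{\Vert\theta-\theta_0\Vert\le b_n}\avg K_i^2(\theta,b_n)=O_p(1).
\]
\end{assumption}

The moment condition of Lemma \ref{l:key} for $T=S$ follows from these assumptions (Lemma \ref{l:mom}). It remains to state the conditions that are missing in MW.

\begin{assumption}\label{a:extra}
($i$) $\pi_n$ is computed from $X_1,\dots,X_n$.
($ii$) $\sum_i\xi_{i,n}^4=o_p(1)$.
($iii$) $\Ex[q(Z)]=0$.
\end{assumption}

These conditions are mild for the first stages that MW discuss. Part ($i$) holds for any regression of $D$ on $Z$. Part ($iii$) holds for the two functions that MW display after MW6, since both are centred. Part ($ii$) is the customary $n^{-1/4}$ rate (see \citealp{newey}). It holds if $\Ex[\kappa^4(U)]<\infty$ and $\sup_z|\pi_n(z)-\pi(z)|=o_p(n^{-1/4})$. For a $\sqrt n$-consistent linear first stage, MW's own condition $\Ex\Vert\kappa(U)Z\Vert^2<\infty$ suffices. Indeed, with $c_i\coloneqq\Vert\kappa(U_i)(Z_i-\Ex[Z])\Vert^2$, we have $\sum_i\xi_{i,n}^4\le O_p(n^{-2})(\max_ic_i)\sum_ic_i=o_p(1)$.

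Define $\Omega_3\coloneqq\var[V]\,\Ex[q(Z)q(Z)^\Tr]$, $\Omega_4\coloneqq\Ex[VM(\eta)]\,\Ex[q(Z)]^\Tr$, and
\[
A\coloneqq\Omega_1+\rho^2(\Omega_2+\Omega_3),\qquad
\zeta\coloneqq s+\rho M(\eta)-\rho Vq(Z).
\]

\begin{proposition}\label{p:score}
Under Assumptions \ref{a:model}--\ref{a:smooth} and \ref{a:extra}($i$)--($ii$),
\[
\rsum s_i(\theta_0,\eta_{i,n})=\rsum\zeta_i+o_p(1),
\]
where $\Ex[\zeta]=0$ and $\var[\zeta]=A-\rho^2(\Omega_4+\Omega_4^\Tr)$.
\end{proposition}

\begin{proposition}\label{p:main}
Under Assumptions \ref{a:model}--\ref{a:smooth} and \ref{a:extra}($i$)--($ii$),
\[
\sqrt n(\theta_n-\theta_0)=\Omega_1^{-1}\rsum\zeta_i+o_p(1).
\]
If Assumption \ref{a:extra}($iii$) holds as well, then
\[
\sqrt n(\theta_n-\theta_0)\to_d{\cal N}(0,\Sigma),\qquad
\Sigma\coloneqq\Omega_1^{-1}A\,\Omega_1^{-1}.
\]
\end{proposition}

The last display is the conclusion of Proposition 3 of MW.

\subsection{The role of Assumption \ref{a:extra}}

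\begin{proposition}\label{p:counter}
For each part of Assumption \ref{a:extra}, there are a model and a first stage that satisfy the other two parts and all hypotheses of Proposition 3 of MW,\footnote{MW require that $\theta_0$ uniquely ``minimizes'' the limiting log-likelihood, which we read as ``maximizes''.} but for which $\sqrt n(\theta_n-\theta_0)$ does not converge to ${\cal N}(0,\Sigma)$.
\end{proposition}

The first stages in these examples are artificial. They show that the high-level assumptions of MW alone do not imply the conclusion, and they say nothing against the estimators used in practice.

\begin{remark}\label{r:use}\normalfont
Parts ($i$) and ($ii$) enter our proofs only through three facts:
\[
\max_i|\eta_{i,n}-\eta_i|=o_p(1),\qquad
\rsum\psi_i(\eta_{i,n}-\eta_i)=o_p(1),\qquad Q_n=o_p(1),
\]
where $Q_n$ is the Taylor remainder in \eqref{eq:taylor}. The proofs of MW use all three. The first is needed to apply MW5, the second concerns their term $C$, and the third concerns their term $B$ together with the remainder in their term $A$. Our proof therefore also works under any other conditions that justify those steps.
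\end{remark}

\section{Summary and Outlook}\label{s:sum}

Because sums over normal scores are nonrandom, the effect of estimating $G$ by ranks can be read off from a Taylor expansion. This reduces the limit theorem of MW to the central limit theorem for the single vector $\zeta$, and it shows when the three variance components add up. Assumptions \ref{a:ranks} and \ref{a:lin} are hypotheses of that theorem, and we have not re-examined them for particular first stages. It would be useful to know whether they can be verified by equally simple means.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section{Proofs}

Throughout, $C$ denotes a constant that may change from line to line. We write
\[
w(t)\coloneqq1+|t|,\qquad
\tilde\Delta_i\coloneqq\tilde\eta_{i,n}-\eta_i,\qquad
\Delta_i\coloneqq\eta_{i,n}-\eta_i=\tilde\Delta_i-\xi_{i,n}+R_{i,n}.
\]
Suppose that $(T_i,O_i)$ are {\sf IID} with $\Ex[T_i\mid O_i]=0$ and $\Ex[T_i^2]<\infty$, and that the $c_{i,n}$ are functions of $O_1,\dots,O_n$ with $\max_i|c_{i,n}|=o_p(1)$. Then
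\begin{equation}\label{eq:cond}
\rsum T_ic_{i,n}=o_p(1),
\end{equation}
because the conditional second moment is at most $(\max_ic_{i,n}^2)\,n^{-1}\sum_i\Ex[T_i^2\mid O_i]$.

\begin{lemma}\label{l:order}
$\sum_i\tilde\Delta_i^4=o_p(1)$ and $\sum_i\tilde\Delta_i^2/w^2(\eta_i)=O_p(1)$. In particular, $\max_i|\tilde\Delta_i|=o_p(1)$ and, by Cauchy--Schwarz, $\sum_i\tilde\Delta_i^2=o_p(\sqrt n)$.
\end{lemma}

{\bf Proof.} Almost surely, the pairs $(\eta_i,\tilde\eta_{i,n})$ are a permutation of the pairs $(\eta_{(j)},a_j)$, where $\eta_{(j)}$ is the $j$th order statistic and $a_j\coloneqq\Phi^{-1}(j/(n+1))$. By symmetry it suffices to treat $j\le j'\coloneqq n+1-j$.

Let $\lambda\coloneqq\ln(\Phi/(1-\Phi))$. The tail bounds $\Phi(-|t|)\le\min\{\phi(t)/|t|,\,e^{-t^2/2}/2\}$ give
\begin{equation}\label{eq:mills}
\lambda'(t)=\frac{\phi(t)}{\Phi(t)(1-\Phi(t))}\ge\max\{|t|,1/2\}\ge\frac{w(t)}3 .
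\end{equation}
The average of $|t|$ between $a$ and $b$ is at least $(|a|+|b|)/4$. Hence $w(a)|b-a|\le12|\lambda(b)-\lambda(a)|$. Since $\Phi(\eta_{(j)})\sim{\sf Beta}(j,j')$,
\[
\lambda(\eta_{(j)})-\lambda(a_j)=_d\ln(\Gamma_j/j)-\ln(\Gamma'_{j'}/j')
\]
for independent gamma variables with shapes $j$ and $j'$. From $\ln^2x\le x+1/x-2$ we get, for $j\ge3$,
\[
\Ex[\ln^4(\Gamma_j/j)]\le\Ex\Big[\Big(\frac{\Gamma_j}j+\frac j{\Gamma_j}-2\Big)^2\Big]=\frac{3j+2}{j(j-1)(j-2)},
\]
and the left side is finite for $j=1,2$. Therefore
\begin{equation}\label{eq:order}
\Ex[(\eta_{(j)}-a_j)^4]\le\frac C{j^2w^4(a_j)} .
\end{equation}
As $w(a_j)\to\infty$ for each fixed $j$, the sum of these bounds tends to zero by dominated convergence. This proves the first claim.

Next, $j/(n+1)=\Phi(a_j)\ge\phi(w(a_j))$ gives $\ln((n+1)/j)\le2w^2(a_j)$. By \eqref{eq:order},
\[
\sum_{j\le j'}\frac{\Ex[(\eta_{(j)}-a_j)^2]}{w^2(a_j)}
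\le\sum_{j\le j'}\frac C{j\ln^2((n+1)/j)}\le\sum_{r\ge1}\frac C{r^2},
\]
since $\sum1/j\le1$ on each block $2^r\le(n+1)/j<2^{r+1}$. The second claim follows because $w(\tilde\eta_{i,n})\le2w(\eta_i)$ whenever $|\tilde\Delta_i|\le1$. \hfill$\square$

\bigskip
{\bf Proof of Lemma \ref{l:key}.} We may take $T$ to be scalar. By \eqref{eq:cond} with $O_i=\eta_i$, we may replace $T_i$ by $\mu(\eta_i)$. It remains to show that
\[
{\cal D}_n(\mu)\coloneqq\rsum\big(\mu(\eta_i)\tilde\Delta_i-M_\mu(\eta_i)\big)=o_p(1)
\]
whenever $\Vert\mu\Vert_w^2\coloneqq\int\mu^2w^2\phi<\infty$. Minkowski's inequality, Cauchy--Schwarz and \eqref{eq:mills} give
\[
\Ex[M_\mu^2(\eta)]^{1/2}\le\int|\mu|\sqrt{\Phi(1-\Phi)}
\le\Vert\mu\Vert_w\Big(\int\frac3{w^3}\Big)^{1/2}=\sqrt3\,\Vert\mu\Vert_w .
\]
This bound also justifies the use of Fubini's theorem for $\Ex[M_\mu(\eta)]=0$ and for \eqref{eq:O2}. Moreover,
\[
\Big|\rsum\mu(\eta_i)\tilde\Delta_i\Big|^2
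\le\Big(\avg\mu^2(\eta_i)w^2(\eta_i)\Big)\sum_{i=1}^n\frac{\tilde\Delta_i^2}{w^2(\eta_i)} .
\]
The first factor has mean $\Vert\mu\Vert_w^2$. The second does not involve $\mu$ and is $O_p(1)$ by Lemma \ref{l:order}. So ${\cal D}_n(\mu)\to_p0$ as $\Vert\mu\Vert_w\to0$, uniformly in $n$. Since ${\cal D}_n$ is linear, it suffices to treat the dense set of smooth $\mu$ with compact support.

For such $\mu$, we have $M_\mu'=-\mu$, and $M_\mu''$ is bounded. The function $M_\mu\circ\Phi^{-1}$ is Lipschitz on $(0,1)$ with integral zero, so $\sum_iM_\mu(\tilde\eta_{i,n})=\sum_jM_\mu(a_j)=O(1)$. Thus \eqref{eq:key} holds, and its last term is $o_p(\sqrt n)$ by Lemma \ref{l:order}. \hfill$\square$

\bigskip
{\bf Proof of Proposition \ref{p:cons}.} Lemma \ref{l:order} and Assumption \ref{a:ranks} give $\max_i|\Delta_i|=o_p(1)$. By Assumption \ref{a:psi}, the mean value theorem and the law of large numbers (LLN), ${\cal L}_n(\theta_0)\to_pL_0\coloneqq\Ex[\ell(\theta_0,\eta)]\ge-\ln2$.

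Compactify $\mathbb R^{k+2}$ to a closed ball by adding a point at infinity in each direction $v$. Fix a point $\vartheta\ne\theta_0$ of this ball and open neighbourhoods $N_j$ shrinking to it. Put
\[
g_j\coloneqq\max\Big\{-j,\ \sup\big\{\ell(\theta,t):\theta\in N_j\cap\mathbb R^{k+2},\ |t-\eta|<1/j\big\}\Big\}.
\]
Then $0\ge g_j\downarrow g$, say. Since $\Omega_1$ is positive definite, $\Pb(W^\Tr v\ne0)>0$ for all $v\ne0$. If $\vartheta$ is finite, then $g=\ell(\vartheta,\eta)$, and $\Ex[g]<L_0$ by the strict Jensen inequality because $F$ is strictly increasing. If $\vartheta$ lies at infinity in direction $v$, then $g=-\infty$ on the event $\{(2Y-1)W^\Tr v<0\}$, which has positive probability. In both cases monotone convergence gives a $j$ with $\Ex[g_j]<L_0$, and the LLN gives $\sup_{N_j}{\cal L}_n\le\Ex[g_j]+o_p(1)$.

Finitely many such neighbourhoods cover the complement of any small open ball around $\theta_0$. So, with probability tending to one, ${\cal L}_n<{\cal L}_n(\theta_0)$ outside that ball, and the continuous function ${\cal L}_n$ attains its maximum inside it. \hfill$\square$

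\bigskip
The next lemma uses a classical bound on the derivative of a positive function (cf.\ \citealp{glaeser}).

\begin{lemma}\label{l:mom}
Under Assumptions \ref{a:model} and \ref{a:smooth}, $\Ex[\Vert W\Vert^2\Vert S\Vert^2]<\infty$. In particular, $WW^\Tr\dot\psi$ is integrable and, as $w(\eta)\le2\Vert W\Vert$, Lemma \ref{l:key} applies to $T=S$.
\end{lemma}

{\bf Proof.} There is a $\delta>0$ such that $\Ex[K^2(\theta,0)]$ is bounded on $\Vert\theta-\theta_0\Vert\le\delta$. Otherwise we could pick $\theta^{(j)}$ within $1/j$ of $\theta_0$ with $\Ex[K^2(\theta^{(j)},0)]>j$. The LLN would then contradict Assumption \ref{a:smooth} for $b_n=1/j_n$, with $j_n\to\infty$ slowly enough.

Let $e_l$ be the $l$th unit vector and $g(x)\coloneqq(2Y-1)\psi(\theta_0+xe_l,\eta)$, which is positive. Taylor's formula at whichever of $x=\pm\delta$ makes $xg'(0)\le0$ gives
\[
0<g(x)\le g(0)-\delta|g'(0)|+\delta\int_{-\delta}^\delta|g''| .
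\]
Multiplying by $\Vert W\Vert/\delta$, we obtain
\[
|e_l^\Tr W|\,\Vert S\Vert\le\frac{\Vert s\Vert}\delta+\int_{-\delta}^\delta K(\theta_0+xe_l,0)\dd x ,
\]
and the right side is square integrable. \hfill$\square$

\bigskip
{\bf Proof of Proposition \ref{p:score}.} Lemma \ref{l:order} and Assumptions \ref{a:ranks} and \ref{a:extra}($ii$) give $\sum_i\Delta_i^4=o_p(1)$. Choose $b_n\to0$ with $\Pb(\max_i|\Delta_i|\le b_n)\to1$, and work on this event. With $e\coloneqq e_{k+2}$, Taylor's theorem yields
\begin{equation}\label{eq:taylor}
\rsum s_i(\theta_0,\eta_{i,n})=\rsum\big(s_i+\rho S_i\Delta_i+e\,\psi_i\Delta_i\big)+Q_n,
\end{equation}
where, by Cauchy--Schwarz and Assumption \ref{a:smooth},
\[
\Vert Q_n\Vert^2\le\Big(\avg K_i^2(\theta_0,b_n)\Big)\sum_{i=1}^n\Delta_i^4=o_p(1).
\]
We have $\Ex[\psi\mid X]=0$ and $|\psi|\le\Vert s\Vert$. By Assumption \ref{a:extra}($i$), \eqref{eq:cond} applies with $O_i=X_i$ and gives $n^{-1/2}\sum_i\psi_i\Delta_i=o_p(1)$. Next insert $\Delta_i=\tilde\Delta_i-\xi_{i,n}+R_{i,n}$. Applying Lemma \ref{l:key}, Assumption \ref{a:lin} and Cauchy--Schwarz to the three parts, in that order, we get
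\[
\rsum S_i\Delta_i=\rsum\big(M(\eta_i)-V_iq(Z_i)\big)+o_p(1).
\]
This proves the expansion. The vectors $s$, $M(\eta)$ and $Vq(Z)$ are centred, with variances $\Omega_1$, $\Omega_2$ and $\Omega_3$. The first is uncorrelated with the other two because $\Ex[s\mid X]=0$. Finally, $\Ex[M(\eta)Vq(Z)^\Tr]=\Omega_4$ by the independence of $V$ and $Z$. \hfill$\square$

\bigskip
{\bf Proof of Proposition \ref{p:main}.} By Proposition \ref{p:cons}, we can choose $b_n\to0$ so that also $\Vert\theta_n-\theta_0\Vert\le b_n$ and $\nabla{\cal L}_n(\theta_n)=0$ with probability tending to one. The mean value inequality, applied first in $\theta$ and then in $t$, gives
\[
\sup_{\Vert\theta-\theta_0\Vert\le b_n}\Big\Vert\nabla^2{\cal L}_n(\theta)-\avg W_iW_i^\Tr\dot\psi_i\Big\Vert
\le2b_n\sup_{\Vert\theta-\theta_0\Vert\le b_n}\avg K_i(\theta,b_n)=o_p(1).
\]
By Lemma \ref{l:mom}, \eqref{eq:psi} and the LLN, the average on the left tends to $-\Omega_1$. Integrating $\nabla^2{\cal L}_n$ along the segment from $\theta_0$ to $\theta_n$ therefore gives
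\begin{equation}\label{eq:foc}
\rsum s_i(\theta_0,\eta_{i,n})=(\Omega_1+o_p(1))\sqrt n(\theta_n-\theta_0).
\end{equation}
Now apply Proposition \ref{p:score} and the central limit theorem. Under Assumption \ref{a:extra}($iii$), $\Omega_4=0$ and so $\var[\zeta]=A$. \hfill$\square$

\bigskip
The proof of the main result is now complete. What follows shows only that Assumption \ref{a:extra} cannot be omitted.

{\bf Proof of Proposition \ref{p:counter}.} {\it The model.} Let $F=\Lambda$ be the logistic cdf, $V=\eta\sim\Phi$, and $Z=(1,J)^\Tr$ with $J\sim{\sf Unif}[1,2]$. Take $\pi(Z)=J^2$, $\theta_0=(0,1,0,1)^\Tr$ and $\kappa=1$. Then
\[
W=(1,J,J^2+V,V)^\Tr,\qquad\psi=Y-\Lambda(J+V),\qquad S=-W\Lambda'(J+V).
\]
The function $\pi$ is nonlinear, $\Lambda$ has bounded derivatives, and the entries of $W$ are linearly independent with moments of all orders. So every hypothesis of MW holds, apart from MW4 and MW6, which concern $\pi_n$.

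Let $T$ be either $S$ or $(S^\Tr,\psi)^\Tr$. Then $\Psi\coloneqq\int_0^1\var[T\mid V=v]\phi(v)\dd v$ is positive definite. Indeed, if $\var[c^\Tr S\mid V=v]=0$, then the polynomial $c^\Tr W$ in $J$ is a multiple of $1/\Lambda'(J+v)=2+2\cosh(J+v)$ and so vanishes. If this holds for almost all $v\in[0,1]$, then $c=0$. Also, given $V$, the variable $\psi$ is nondegenerate and uncorrelated with $S$.

{\it The first stage.} We let $\pi_n$ exchange the residuals of selected pairs of observations. Let $\varepsilon=\varepsilon_n\to0$, with $1/\varepsilon$ an integer and $\sqrt n\varepsilon\to\infty$. Split $[0,1]$ into cells of length $\varepsilon$. Pair off the observations whose $V_i$ lie in the same cell, in the order of their indices, leaving at most one per cell unpaired. For a pair $r=(i,j)$, set
\[
d_r\coloneqq(V_i-V_j)/\varepsilon,\qquad u_r\coloneqq d_r(T_i-T_j).
\]
These variables are bounded and, given the cell memberships, independent across pairs. In the cell containing $v$, the conditional means of $u_r$, $u_ru_r^\Tr$ and $d_r^2$ are $0$, $\var[T\mid V=v]/3$ and $1/6$, up to a uniform $o(1)$. Hence
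\[
\frac1n\sum_ru_r\to_p0,\qquad
\frac1n\sum_ru_ru_r^\Tr\to_p\frac\Psi6,\qquad
\frac1n\sum_rd_r^2\to_p\frac{\Phi(1)-\Phi(0)}{12}.
\]
Given a target vector $\tau_n=O_p(1)$, define
\[
p_r\coloneqq\frac12+u_r^\Tr\Big(\sum_lu_lu_l^\Tr\Big)^{-1}\Big(\frac{\sqrt n}\varepsilon\tau_n-\frac12\sum_lu_l\Big).
\]
Then $\sum_rp_ru_r=\sqrt n\tau_n/\varepsilon$ and $\max_r|p_r-1/2|=o_p(1)$. We work on the event that all $p_r$ are defined and lie in $[1/4,3/4]$, and put $\pi_n=\pi$ otherwise. Choose $B_r\in\{0,1\}$ to minimise $\Vert\sum_r(B_r-p_r)(u_r^\Tr,d_r^2)\Vert^2$, breaking ties lexicographically. The minimum is at most $Cn$, since this bounds the expectation under independent ${\sf Bernoulli}(p_r)$ choices.

For each pair with $B_r=1$, set $\pi_n(Z_i)\coloneqq\pi(Z_i)+V_i-V_j$ and $\pi_n(Z_j)\coloneqq\pi(Z_j)+V_j-V_i$. Put $\pi_n=\pi$ everywhere else, so that $\mathbb E_n[\pi_n(Z)]=\Ex[\pi(Z)]$. An exchanged observation $i$ with partner $j$ has
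\[
\eta_{i,n}=\tilde\eta_{j,n},\qquad\xi_{i,n}=V_i-V_j,\qquad R_{i,n}=\tilde\Delta_j-\tilde\Delta_i,
\]
and all other observations have $\xi_{i,n}=R_{i,n}=0$.

Let $\Phi_n$ be the empirical cdf of the $V_i$. Uniformly over $V_i\in[0,1]$, we have $\tilde\Delta_i=(\Phi_n-\Phi)(V_i)/\phi(V_i)+O_p(1/n)$. By Donsker's theorem, $\sqrt n(\Phi_n-\Phi)/\phi$ is asymptotically equicontinuous on $[0,1]$, so $\max_i|R_{i,n}|=o_p(n^{-1/2})$. As $|\xi_{i,n}|\le\varepsilon$, MW4 holds and $\max_i|\Delta_i|=o_p(1)$. In particular, $\theta_n$ is consistent and \eqref{eq:foc} holds. Moreover, for some $c>0$ and with probability tending to one,
\begin{equation}\label{eq:target}
\rsum T_i\xi_{i,n}=\frac\varepsilon{\sqrt n}\sum_rB_ru_r=\tau_n+O(\varepsilon),\qquad
\sum_{i=1}^n\xi_{i,n}^2=2\varepsilon^2\sum_rB_rd_r^2\ge cn\varepsilon^2 .
\end{equation}
We take the first four entries of $\tau_n$ to be $n^{-1/2}\sum_iV_iq(Z_i)$, where $q$ is either $q_0\coloneqq(1,J,J^2,J^3)^\Tr$ or the centred version $q_1$ of $(J,J^2,J^3,J^4)^\Tr$. Both have positive definite second moment matrices, so MW6 holds. Assumption \ref{a:extra}($i$) holds if $T=S$, part ($ii$) holds if $\varepsilon\sim n^{-1/3}$, and part ($iii$) holds if $q=q_1$.

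{\it Without part ($i$).} Take $T=(S^\Tr,\psi)^\Tr$, $\varepsilon\sim n^{-1/3}$ and $q=q_1$, and let the last entry of $\tau_n$ be one. By \eqref{eq:cond} and \eqref{eq:target}, $n^{-1/2}\sum_i\psi_i\Delta_i\to_p-1$. The other terms in \eqref{eq:taylor} behave as before, so the limit is ${\cal N}(-\Omega_1^{-1}e,\Sigma)$.

{\it Without part ($ii$).} Take $T=S$, $\varepsilon\sim n^{-1/5}$ and $q=q_1$. All terms in \eqref{eq:taylor} except $Q_n$ behave as before. The first entry of $Q_n$ is $-\frac12n^{-1/2}\sum_i\Lambda''(J_i+t_i)\Delta_i^2$, with $t_i$ between $\eta_i$ and $\eta_{i,n}$. Observations that are not exchanged contribute $o_p(1)$ by Lemma \ref{l:order}. For the others, with probability tending to one, $J_i+t_i\in[1/2,4]$, where $-\Lambda''$ has a positive lower bound. By \eqref{eq:target}, their $\Delta_i^2$ sum to at least $cn\varepsilon^2/2-o_p(\sqrt n)$. Since $\sqrt n\varepsilon^2\to\infty$, we get $\Vert Q_n\Vert\to_p\infty$, and \eqref{eq:foc} gives $\sqrt n\Vert\theta_n-\theta_0\Vert\to_p\infty$.

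{\it Without part ($iii$).} Take $T=S$, $\varepsilon\sim n^{-1/3}$ and $q=q_0$. The expansion in Proposition \ref{p:main} applies. From $\Ex[V1\{V\le t\}]=-\phi(t)$ we get $\Ex[VM(\eta)]=-\Ex[S]$. So the upper left entry of $\Omega_4$ is $\Ex[\Lambda'(J+V)]>0$. Hence $\var[\zeta]\ne A$, and the limiting covariance matrix is not $\Sigma$. \hfill$\square$

\end{document}
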